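\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[A de Finetti Theorem for $\lambda$-Independence]{Additive Tsallis Potentials and Gamma Superstatistics:\\ A de Finetti Theorem for $\lambda$-Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The potential of an exponential family is additive exactly when the statistics are independent. We ask which dependence makes the potential of the Tsallis $q$-exponential family additive, and call it $\lambda$-independence, where $\lambda=1-q$. Let $0<q<1$ and let the parameter range over a closed convex cone with non-empty interior. We prove that an infinite sequence of identically distributed random vectors with finite variance is $\lambda$-independent if and only if it is distributed as $(S^i_T/T)_{i\ge1}$. Here $T$ is a single gamma variable with mean $1$ and variance $\lambda$, and the $S^i$ are i.i.d.\ L\'evy processes, independent of $T$, with jumps in the polar cone. Thus the gamma fluctuations postulated in superstatistics are forced by additivity, and the Tsallis potential is a L\'evy--Khintchine exponent. If the cone is the whole space, only jointly Student ($q$-Gaussian) sequences remain. For $0<q<1$ we also show that sums of $\lambda$-independent variables satisfying a Lindeberg condition converge to a Student distribution with $2/\lambda$ degrees of freedom. For $q>1$, every infinite identically distributed $\lambda$-independent sequence is constant.
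\end{abstract}

\keywords{Tsallis entropy, R\'enyi entropy, $q$-exponential family, superstatistics, de Finetti theorem, L\'evy process, $q$-Gaussian distribution, central limit theorem.}

\maketitle

\section{Introduction}

\subsection{Background}
A random vector $X$ generates the exponential family with densities $e^{\theta\cdot x-\phi(\theta)}$ relative to its law. Two properties of the potential $\phi$ account for much of the theory. It is convex, which gives duality, entropy and information geometry. It is also additive: the potential of $(X_1,\dots,X_n)$ is $\phi_1(\theta_1)+\dots+\phi_n(\theta_n)$ if and only if the $X_i$ are independent. This gives extensivity, the central limit theorem and large deviations.

Non-extensive statistical physics \cite{T88,N11} replaces the exponential function by
\[
\exp_q(t)=[1+\lambda t]_+^{1/\lambda},\qquad \lambda=1-q,
\]
where $q>0$, $q\neq1$, and a negative power of $0$ is $+\infty$. The {\it $q$-exponential family} generated by $X$ and its (subtractive) {\it potential} $\phi$ are defined by
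\begin{equation}\label{eqn:family}
p_\theta(x)=\exp_q(\theta\cdot x-\phi(\theta)),\qquad \E\,p_\theta(X)=1 .
\end{equation}
Convexity survives this deformation \cite{AO11}. Wong and Zhang \cite{WZ22} showed that, under their $\lambda$-duality, the classical results on entropy, divergence and geometry have exact counterparts involving the R\'enyi entropy. Additivity has no counterpart in their framework. Independence does not make $\phi$ additive, and later statistical work on these families \cite{GCE24,TWYZ25} uses ordinary independent sampling.

Which dependence belongs to $\exp_q$ is an old question in this field, and it has been approached from two sides. Umarov, Tsallis and Steinberg \cite{UTS08} defined a $q$-independence through a nonlinear $q$-Fourier transform, with the aim of obtaining heavy-tailed $q$-Gaussian distributions as central limits. Hilhorst \cite{H10} showed that this transform does not determine the distribution. On the other side, {\it superstatistics} \cite{WW00,BC03} produces Tsallis distributions by letting an intensive parameter fluctuate according to a gamma law. Central limit theorems with $q$-Gaussian limits hold for such mixtures \cite{VP07,HJU10}. There, however, the gamma law is an assumption, and other mixing laws give other limits.

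In this paper we take additivity of the potential in \eqref{eqn:family} as the definition of independence. For infinite sequences, under the conditions stated below, we show that it forces a gamma mixture.

\subsection{Outline}
In Section \ref{sec:def} we define {\it $\lambda$-independence} over a parameter set $\Theta$ and relate it to the escort expectation and the R\'enyi entropy. For $q>1$, an infinite identically distributed $\lambda$-independent sequence must be constant (Proposition \ref{prop:q.large}). After that we take $0<q<1$ and let $\Theta$ be a closed convex cone with non-empty interior. The basic example is $\Theta=[0,\infty)$, where $-X$ is an energy and $\theta$ is an inverse temperature.

In Section \ref{sec:construction} we show that the vectors
\begin{equation}\label{eqn:model}
X_i=S^i_T/T,\qquad i=1,2,\dots,
\end{equation}
are $\lambda$-independent. Here $T$ is gamma distributed with mean $1$ and variance $\lambda$, and the $S^i$ are independent L\'evy processes with jumps in the polar cone of $\Theta$. The potential of $X_i$ is exactly the Laplace exponent of $S^i$.

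Section \ref{sec:converse} contains the main result, Theorem \ref{thm:main}. Under a second moment condition, which holds for non-constant identically distributed vectors with finite variance, {\it every} infinite $\lambda$-independent sequence has the form \eqref{eqn:model}. Conditional independence, the gamma law, infinite divisibility and the restriction on the jumps are all conclusions.

In Section \ref{sec:consequences} we deduce that such sequences have heavy tails and are jointly Student if $\Theta=\R^d$. We also prove a central limit theorem, and a $q$-exponential large deviation bound for \eqref{eqn:model} whose exponent is the R\'enyi entropy. Section \ref{sec:conclusion} lists what is left open.

\section{$\lambda$-independence}\label{sec:def}

\subsection{Definition and first properties}
Let $\Theta\subset\R^d$ be a convex set with non-empty interior which contains the origin. A random vector $X$ {\it has a potential on $\Theta$} if for each $\theta\in\Theta$ some real number $\phi(\theta)$ satisfies \eqref{eqn:family}. This number is unique by monotonicity, and $\phi(0)=0$.

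\begin{definition}[$\lambda$-independence]
A finite or infinite sequence of random vectors $X_i$ in $\R^d$ is $\lambda$-independent over $\Theta$ if each $X_i$ has a potential $\phi_i$ on $\Theta$ and
\begin{equation}\label{eqn:def}
\E\exp_q\Big(\sum_{i=1}^n\big(\theta_i\cdot X_i-\phi_i(\theta_i)\big)\Big)=1
\end{equation}
for all $n$ and all $\theta_1,\dots,\theta_n\in\Theta$.
\end{definition}

In words, the joint potential is $\sum_i\phi_i(\theta_i)$. With $\exp$ in place of $\exp_q$ this is ordinary independence. The definition is different from that of \cite{UTS08}. For $q=2$, the families \eqref{eqn:family} are the Cauchy--Stieltjes kernel families, which Bryc \cite{B09} related to free convolution. That is an operation on marginal laws, whereas \eqref{eqn:def} is a condition on a joint law.

\begin{remark}[Escort expectation and R\'enyi entropy]\label{rmk:Renyi}
The dual parameter $\eta=\nabla\phi(\theta)$ is the escort expectation $\E[Xp_\theta^q(X)]/\E[p_\theta^q(X)]$; see \cite{AO11,WZ22}. Under $\lambda$-independence, the escort expectation of each subsystem therefore depends only on its own parameter. Let $\psi=-\frac1\lambda\log\E[p_\theta^q(X)]$ be the negative R\'enyi entropy, which is the dual potential in \cite{WZ22}. Taking expectations in $p_\theta^q\,(1+\lambda(\theta\cdot x-\phi(\theta)))=p_\theta$ gives
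\begin{equation}\label{eqn:Renyi}
\tfrac1\lambda\big(e^{\lambda\psi}-1\big)=\theta\cdot\eta-\phi(\theta).
\end{equation}
So $\lambda$-independence also makes $\frac1\lambda(e^{\lambda\psi}-1)$ additive. This is the convex function which the $\lambda$-duality attaches to $\psi$.
\end{remark}

\begin{proposition}\label{prop:q.large}
Let $q>1$. If $X_1,X_2,\dots$ is an infinite identically distributed sequence which is $\lambda$-independent over $\Theta$, then $X_1$ is almost surely constant.
\end{proposition}
\begin{proof}
Fix $\theta\in\Theta$ and let $U_i=\theta\cdot X_i-\phi(\theta)$. For $A\subset\{1,\dots,n\}$, use \eqref{eqn:def} with $\theta_i=\theta$ on $A$ and $\theta_i=0$ elsewhere. Since the expectation is finite, $\sum_{i\in A}U_i<1/|\lambda|$ almost surely. Maximizing over $A$ gives $\sum_{i\le n}(U_i)_+\le1/|\lambda|$. Hence $n\E(U_1)_+\le1/|\lambda|$ for all $n$, and $U_1\le0$. Now $\E\exp_q(U_1)=1$ forces $U_1=0$. As $\Theta$ spans $\R^d$, the claim follows.
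\end{proof}

In the rest of the paper we assume
\[
0<q<1,\qquad r:=1/\lambda>1,
\]
and $\Theta$ is a closed convex cone with non-empty interior. Its polar cone is
\[
\Theta^\circ=\{x\in\R^d:\theta\cdot x\le0\text{ for all }\theta\in\Theta\}.
\]

\subsection{The potential as a transform}
Call a real random variable $W$ {\it admissible} if $\E W_+^r<\infty$. In this case $y\mapsto\|(W-y)_+\|_r$ is continuous, decreases from $\infty$ to $0$, and is strictly decreasing where it is positive. Let $k_W:(0,\infty)\to\R$ be its inverse, so that
\begin{equation}\label{eqn:layer}
\E(W-y)_+^r=\int_0^\infty{\bf 1}_{\{y<k_W(c)\}}\,rc^{r-1}\dd c .
\end{equation}
For $v\ge0$ we define the {\it normalized potential} $\kappa_W(v)$ by
\[
\E\big(1+vW-\kappa_W(v)\big)_+^r=1 .
\]
Dividing by $v^r$ shows that it exists and that
\begin{equation}\label{eqn:k}
k_W(c)=c\,\kappa_W(1/c)-c .
\end{equation}
This is the change of variables between the subtractive and divisive normalizations in \cite{WZ22}. Thus $X$ has a potential on $\Theta$ if and only if $\theta\cdot X$ is admissible for all $\theta\in\Theta$, and then
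\begin{equation}\label{eqn:kappa.phi}
\kappa_{\theta\cdot X}(v)=\lambda\,\phi(v\theta/\lambda).
\end{equation}
The function $\phi$ is convex, because its epigraph is $\{(\theta,s):\E\exp_q(\theta\cdot X-s)\le1\}$.

For $b\in C_c^\infty(0,\infty)$ let $\hat b(y)=\int e^{i\xi y}b(\xi)\dd\xi$, which is a Schwartz function. With principal powers, we have
\begin{equation}\label{eqn:Fourier}
\int_\R\hat b(y)\,\E(W-y)_+^r\,\dd y=\Gamma(r+1)\int_0^\infty b(\xi)(i\xi)^{-r-1}\,\E e^{i\xi W}\dd\xi .
\end{equation}
For constant $W$ this follows from $\int_0^\infty z^re^{-(\epsilon+i\xi)z}\dd z=\Gamma(r+1)(\epsilon+i\xi)^{-r-1}$ as $\epsilon\downarrow0$. Fubini's theorem gives the general case.

\begin{lemma}[Uniqueness and continuity]\label{lem:transform}
\leavevmode
\begin{enumerate}
\item[(i)] The function $\kappa_W$ determines the law of an admissible $W$.
\item[(ii)] If $W_n\to W$ in law and the $(W_n)_+^r$ are uniformly integrable, then $W$ is admissible and $\kappa_{W_n}\to\kappa_W$ pointwise.
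\item[(iii)] If the $W_n$ are admissible and $\sup_n\kappa_{W_n}(v)<\infty$ for each $v>0$, then the $(W_n)_+^r$ are uniformly integrable.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eqn:layer}, \eqref{eqn:k} and \eqref{eqn:Fourier}, $\kappa_W$ determines $\E e^{i\xi W}$ for $\xi>0$, which proves (i). In (ii), $\|(W_n-y)_+\|_r\to\|(W-y)_+\|_r$ for each $y$, so the inverse functions converge. For (iii), given $c>0$ choose $y>0$ with $y\ge\sup_nk_{W_n}(c)$. Then $\E[W_n^r;W_n\ge2y]\le2^r\E(W_n-y)_+^r\le(2c)^r$ for all $n$.
\end{proof}

Since $\kappa_W(v)=\kappa_{vW}(1)$, part (ii) shows that $\kappa_W$ is continuous on $[0,\infty)$. The next lemma is a Taylor expansion, and we prove it in the Appendix.

\begin{lemma}\label{lem:Taylor}
For each $n$ let $(X_{nj})_j$ be finitely many centered admissible variables with finite variance. Suppose that $\sum_j\E X_{nj}^2\to\sigma^2\in[0,\infty)$ and that
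\begin{equation}\label{eqn:Lindeberg}
\sum_j\E\big[X_{nj}^2+(X_{nj})_+^r\,;\,|X_{nj}|>\epsilon\big]\to0\quad\text{for every }\epsilon>0 .
\end{equation}
Then $\sum_j\kappa_{X_{nj}}(v)\to(r-1)\sigma^2v^2/2$ for every $v\ge0$.
\end{lemma}

Let $Y$ be centered and admissible with finite variance. Then $n$ copies of $Y/\sqrt n$, or of $Y/n$, satisfy \eqref{eqn:Lindeberg}. (For $r<2$, use $x^r\le\epsilon^{r-2}x^2$ when $x>\epsilon$.) Hence
\begin{equation}\label{eqn:scaling}
n\,\kappa_Y(v/\sqrt n)\to\tfrac12(r-1)v^2\,\E Y^2,\qquad n\,\kappa_Y(v/n)\to0 .
\end{equation}

\section{L\'evy processes with a common gamma clock}\label{sec:construction}

Throughout, $T$ denotes a random variable with density
\begin{equation}\label{eqn:gamma}
\frac{r^r}{\Gamma(r)}\,t^{r-1}e^{-rt},\qquad t>0 .
\end{equation}
It has mean $1$ and variance $\lambda$.

We recall some facts from \cite[Chapter VII]{B96}. A real L\'evy process $Z$ without positive jumps satisfies $\E e^{vZ_t}=e^{t\Psi(v)}$ for $\operatorname{Re}v\ge0$. Its {\it Laplace exponent} $\Psi$ is continuous on this half-plane, holomorphic inside, and $O(1+|v|^2)$. Suppose that $\Psi(v)=a>0$ for some $v>0$, and let $\tau_z$ be the first passage time above $z>0$. Then $\E e^{-a\tau_z}=e^{-vz}$, and {\it Kendall's identity} holds between measures on $(0,\infty)^2$:
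\begin{equation}\label{eqn:Kendall}
t\,\PP(\tau_z\in\dd t)\,\dd z=z\,\PP(Z_t\in\dd z)\,\dd t .
\end{equation}

\begin{theorem}[Construction]\label{thm:construction}
Let $T,S^1,S^2,\dots$ be independent, where each $S^i$ is a L\'evy process in $\R^d$ whose L\'evy measure is carried by $\Theta^\circ$. Then the vectors $X_i=S^i_T/T$ are $\lambda$-independent over $\Theta$, with potentials
\begin{equation}\label{eqn:exponent}
\phi_i(\theta)=\log\E e^{\theta\cdot S^i_1},\qquad\theta\in\Theta .
\end{equation}
\end{theorem}
\begin{proof}
Define $\phi_i$ by \eqref{eqn:exponent}. It is finite because $\theta\cdot S^i$ has no positive jumps. It suffices to verify \eqref{eqn:def}, since setting all but one $\theta_i$ to zero then identifies the potentials. The process
\[
Z_t=rt+\sum_{i=1}^n\big(\theta_i\cdot S^i_t-t\phi_i(\theta_i)\big)
\]
has no positive jumps, and its Laplace exponent satisfies $\Psi(1)=r$. So $\E e^{-r\tau_z}=e^{-z}$. The left side of \eqref{eqn:def} is $\E[(Z_T)_+^r/(rT)^r]$. By \eqref{eqn:gamma} and \eqref{eqn:Kendall}, it equals
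\[
\frac1{\Gamma(r)}\int_0^\infty e^{-rt}\,\E(Z_t)_+^r\,\frac{\dd t}t
=\frac1{\Gamma(r)}\int_0^\infty z^{r-1}\,\E e^{-r\tau_z}\,\dd z=1 .\qedhere
\]
\end{proof}

As $\lambda\downarrow0$ we have $T\to1$, and the $X_i$ become the independent vectors $S^i_1$.

\begin{example}[Student distribution]\label{eg:Student}
Let $S^i$ be a Brownian motion with drift $m_i$ and covariance $\Sigma_i$. We may take $\Theta=\R^d$. In law,
\begin{equation}\label{eqn:Student}
X_i=m_i+\Sigma_i^{1/2}N_i/\sqrt T,\qquad\phi_i(\theta)=m_i\cdot\theta+\tfrac12\theta^\top\Sigma_i\theta,
\end{equation}
where the $N_i$ are standard normal vectors, independent of each other and of $T$. The $X_i$ are jointly Student with $2/\lambda$ degrees of freedom. This is the basic model of superstatistics, with $T$ as the fluctuating inverse variance.
\end{example}

\begin{example}[Poisson and stable potentials]
Let $\Theta=[0,\infty)$. If $-S$ is a Poisson process with rate $a$, then $\phi(\theta)=a(e^{-\theta}-1)$. The variable $S_T/T$ is non-positive, has variance $a/q$, and has an atom of mass $(1+\lambda a)^{-1/\lambda}$ at the origin. A stable process without positive jumps gives $\phi(\theta)=\theta^\gamma$ with $1<\gamma<2$. Here the variance is infinite.
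\end{example}

\section{A de Finetti theorem for $\lambda$-independence}\label{sec:converse}

\subsection{Statement}
The converse of Theorem \ref{thm:construction} needs infinitely many variables which neither degenerate nor have uncontrolled tails.

\begin{assumption}\label{ass:bath}
There are an infinite set $I$ of indices and vectors $\theta_i^*\in\Theta$ such that the variables $Y_i=\theta_i^*\cdot X_i$, $i\in I$, have the following properties. Their variances are bounded away from zero, and the family $\{Y_i^2+(Y_i)_+^r\}_{i\in I}$ is uniformly integrable.
\end{assumption}

The assumption holds if the $X_i$ have a potential on $\Theta$ and are identically distributed, non-constant and of finite variance.

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<q<1$ and let $\Theta\subset\R^d$ be a closed convex cone with non-empty interior. Let $X_1,X_2,\dots$ be an infinite sequence of random vectors satisfying Assumption \ref{ass:bath}. The following are equivalent.
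\begin{enumerate}
\item[(i)] The sequence is $\lambda$-independent over $\Theta$.
\item[(ii)] The sequence has the law of $(S^i_T/T)_{i\ge1}$, where $T,S^1,S^2,\dots$ are independent, $T$ has the gamma density \eqref{eqn:gamma}, and each $S^i$ is a L\'evy process whose L\'evy measure is carried by $\Theta^\circ$.
\end{enumerate}
In this case the law of $S^i$ is determined by that of $X_i$ through \eqref{eqn:exponent}.
\end{theorem}

The proof has two parts. We first use distant members of the sequence to build a conditionally Gaussian variable, which acts as a heat bath for $X_1,\dots,X_m$. We then show by complex analysis that additivity against this bath determines the law of its variance, as well as the conditional law of everything else.

\subsection{Extracting a Gaussian bath}
The passage to an exchangeable limit below is in the spirit of the subsequence principle of Aldous \cite{A77}.

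\begin{lemma}\label{lem:bath}
Suppose that $X_1,X_2,\dots$ are $\lambda$-independent over $\Theta$ and satisfy Assumption \ref{ass:bath}. Fix $m$. On some probability space there are a copy $X$ of $(X_1,\dots,X_m)$, a variable $V\ge0$, and a standard normal $N$ independent of $(X,V)$, with the following property. For all $\theta\in\Theta^m$ and $t\ge0$, with $W=\theta\cdot X$, the variable $W+\sqrt{tV}N$ is admissible and
\begin{equation}\label{eqn:bath}
\kappa_{W+\sqrt{tV}N}(v)=\kappa_W(v)+\tfrac12tv^2,\qquad v\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Choose $m<i_1<i_2<\cdots$ in $I$ such that $Y_{i_n}$ converges in law to some $Y$. By uniform integrability, $Y$ is admissible and has finite positive variance. By Lemma \ref{lem:transform}(ii), $\kappa_{Y_{i_n}}\to\kappa_Y$.

Let $J_1,\dots,J_n$ be the indices $i_{n+1},\dots,i_{2n}$ in an independent, uniformly random order. The laws of $(X,Y_{J_1},\dots,Y_{J_n},0,0,\dots)$ are tight. Let $(X,Y_1',Y_2',\dots)$ be a subsequential limit. Then the pairs $(X,Y_j')$ are exchangeable, and each $Y_j'$ has the law of $Y$. Conditioning on the order and using \eqref{eqn:def} and \eqref{eqn:kappa.phi}, we get for $l\le n$ and $v,\epsilon\ge0$
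\[
\E\Big(1+vW-\kappa_W(v)+\sum_{j\le l}\big(\epsilon vY_{J_j}-\kappa_{Y_{J_j}}(\epsilon v)\big)\Big)_+^r=1 .
\]
Here $\kappa_{Y_{J_j}}$ means $\kappa_{Y_i}$ evaluated at $i=J_j$. For fixed $l$ the integrands are uniformly integrable in $n$. In the limit,
\begin{equation}\label{eqn:exchangeable}
\kappa_{W+\epsilon(Y_1'+\dots+Y_l')}(v)=\kappa_W(v)+l\,\kappa_Y(\epsilon v).
\end{equation}
This identity persists when a constant is subtracted from $Y$ and all $Y_j'$, so we may assume $\E Y=0$.

Apply de Finetti's theorem \cite[Theorem 1.1]{K05} to the pairs $(X,Y_j')$. It gives a random probability measure $\nu$ such that, given $(X,\nu)$, the $Y_j'$ are i.i.d.\ with law $\nu$. Almost surely $\nu$ has a finite mean $M$ and a finite variance $V_0$.

Take $W=0$ and $\epsilon=1/l$ in \eqref{eqn:exchangeable}. The averages converge to $M$, and their potentials tend to zero by \eqref{eqn:scaling}. Lemma \ref{lem:transform} gives $\kappa_M=0$, so $M=0$ almost surely.

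Next take $\epsilon=u/\sqrt l$ with $u\ge0$. By the conditional central limit theorem, the variable in \eqref{eqn:exchangeable} converges in law to $W+u\sqrt{V_0}N$. By \eqref{eqn:scaling} and Lemma \ref{lem:transform}, this limit is admissible with normalized potential $\kappa_W(v)+\frac12s^2u^2v^2$, where $s^2=(r-1)\E Y^2>0$. Put $V=V_0/s^2$ and $t=s^2u^2$.
\end{proof}

\subsection{Rigidity of the bath}
Let $Q=\{z:\operatorname{Re}z>0,\ \operatorname{Im}z>0\}$. The function $\zeta(z)=(z^2-i)/(z^2+i)$ maps $Q$ conformally onto the unit disc. We use it to transfer the Hardy spaces $H^s$ and the Smirnov class $N^+$ to $Q$. We need the following facts from \cite{D70}.
\begin{itemize}
\item $N^+$ is an algebra. It contains every $H^s$ with $s>0$, every holomorphic function with non-negative imaginary part, and $e^u$ for every $u\in H^1$.
\item A function in $N^+$ has non-tangential boundary values almost everywhere, and is determined by them on any set of positive measure. If they are bounded by $C$ in modulus, then so is the function (Smirnov's theorem).
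\item A finite complex measure on the unit circle which annihilates $\zeta^n$ for all $n\ge0$ has the form $H(\zeta)\dd\zeta$ with $H\in H^1$ (the F.~and M.~Riesz theorem).
\end{itemize}
The functions $z$ and $\log z$ lie in $H^1(Q)$, since they have only square root and logarithmic singularities on the disc. Hence $e^z$, all real powers of $z$, and $\zeta'(z)$ lie in $N^+(Q)$.

\begin{proposition}\label{prop:rigidity}
Let $W$ be admissible, let $V\ge0$, and let $N$ be standard normal and independent of $(W,V)$. Suppose that $\sqrt VN$ is admissible and that \eqref{eqn:bath} holds for all $t\ge0$, both for $W$ and with $W$ replaced by $0$. Then:
\begin{enumerate}
\item[(i)] $G=1/V$ has density $x^{r-1}e^{-x}/\Gamma(r)$ on $(0,\infty)$.
\item[(ii)] $\kappa_W$ is the Laplace exponent of a L\'evy process without positive jumps.
\item[(iii)] $\E[e^W\mid G]=\exp\big(G\,\kappa_W(1/G)\big)$ almost surely.
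\end{enumerate}
\end{proposition}
\begin{proof}
Write $\kappa=\kappa_W$ and $k=k_W$. Until (i) is proved, $G$ takes values in $(0,\infty]$.

\smallskip
{\it Step 1: a contour identity.} Fix an integer $n_0>r$. Let $\mathcal H$ be the space of rational functions whose poles are simple and lie on $(-\infty,0)$, and which are $O(|z|^{-n_0})$ at infinity. We claim that for $\xi>0$ and $h\in\mathcal H$,
\begin{equation}\label{eqn:contour}
\E\big[e^{i\xi W}h(G)\big]=\frac1{\Gamma(r)}\int_0^{i\infty}h(z)\,e^{z\kappa(i\xi/z)}\,z^{r-1}e^{-z}\,\dd z .
\end{equation}
On the path of integration $i\xi/z$ is positive, so both exponentials have modulus one.

By \eqref{eqn:k} and \eqref{eqn:bath}, adding $\sqrt{tV}N$ to $W$ adds $t/(2c)$ to $k(c)$. Let $\tau$ be an independent exponential variable with rate $a>0$, and put $L=\sqrt{\tau V}N$, which is admissible. Averaging \eqref{eqn:layer} over $t=\tau$ gives
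\[
\E(W+L-y)_+^r-\E(W-y)_+^r=\int_0^\infty{\bf 1}_{\{y\ge k(c)\}}\,e^{-2ac(y-k(c))}\,rc^{r-1}\dd c .
\]
The left side grows at most polynomially in $y$, and the integrand is non-negative. We may therefore integrate against $\hat b(y)$ and use Fubini's theorem. On the left we use \eqref{eqn:Fourier} and
\[
\E[e^{i\xi L}\mid W,V]-1=\frac{(i\xi)^2}{2aG+\xi^2}.
\]
On the right we use
\[
\int_{k(c)}^\infty e^{i\xi y}e^{-2ac(y-k(c))}\dd y=\frac{i\xi\,e^{i\xi k(c)}}{2a(i\xi c)+\xi^2}.
\]
After absorbing a smooth non-vanishing function of $\xi$ into $b$, we obtain
\begin{equation}\label{eqn:tested}
\begin{split}
&\Gamma(r)\int b(\xi)\,\E\big[e^{i\xi W}h(G/\xi^2)\big]\dd\xi\\
&\qquad=\int_0^\infty\Big(\int b(\xi)(i\xi)^re^{i\xi k(c)}h(i\xi c/\xi^2)\,\dd\xi\Big)c^{r-1}\dd c
\end{split}
\end{equation}
for $h(z)=1/(2az+1)$ and all $b\in C_c^\infty(0,\infty)$.

By partial fractions, \eqref{eqn:tested} holds for all $h\in\mathcal H$. For such $h$ the double integral converges absolutely. Exchanging the integrals and using continuity in $\xi$, we get the corresponding identity at each $\xi>0$. Now substitute $z=i\xi c$ and note that $i\xi k(c)=z\kappa(i\xi/z)-z$. Since $\mathcal H$ is invariant under dilations, \eqref{eqn:contour} follows.

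\smallskip
{\it Step 2: analytic continuation.} Let $h_0(z)=\prod_{j=1}^{n_0}(z+j)^{-1}$. Define a finite complex measure $\sigma$ on $\partial Q$ by letting $\int u\,\dd\sigma$ be the left side of \eqref{eqn:contour} minus the right side, with $h=uh_0$. It has no mass at infinity because $h_0(\infty)=0$. By \eqref{eqn:contour} and continuity,
\[
\int\frac{\dd\sigma(z)}{z+w}=0,\qquad w>0 .
\]
Differentiating at $w=1$ shows that $\sigma$ annihilates the positive powers of $1/(z+1)$. Multiplying by $w$ and letting $w\to\infty$ shows that it annihilates constants.

The function $1/(z+1)$ maps $Q$ onto a half-disc. By Mergelyan's theorem, $\sigma$ therefore annihilates every function which is holomorphic in $Q$ and continuous on $\overline Q\cup\{\infty\}$. This includes $\zeta^n$ for $n\ge0$. The F.~and M.~Riesz theorem gives $\sigma=f(z)\dd z$ on the positively oriented boundary, where $f=H(\zeta)\zeta'\in N^+(Q)$. Put
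\[
g_\xi(z)=\Gamma(r)\,z^{1-r}e^z f(z)/h_0(z)\in N^+(Q).
\]
By the definition of $\sigma$, its boundary values satisfy
\begin{align}
g_\xi(z)&=e^{z\kappa(i\xi/z)}&&\text{for almost all }z\in i(0,\infty),\label{eqn:imag}\\
g_\xi(x)\,\frac{x^{r-1}e^{-x}}{\Gamma(r)}\,\dd x&=\E\big[e^{i\xi W};G\in\dd x\big]&&\text{on }(0,\infty).\label{eqn:real}
\end{align}

Apply this first with $W$ replaced by $0$. Then \eqref{eqn:imag} gives $g_\xi\equiv1$. So \eqref{eqn:real} shows that $G$ has the gamma density on $(0,\infty)$. This density has mass one, which proves (i).

Returning to $W$, we now read \eqref{eqn:real} as $g_\xi(x)=\E[e^{i\xi W}\mid G=x]$ for almost all $x$. Thus $|g_\xi|\le1$ almost everywhere on $\partial Q$. By Smirnov's theorem, $|g_\xi|\le1$ in $Q$.

\smallskip
{\it Step 3: infinite divisibility.} The map $v\mapsto i\xi/v$ sends $Q$ onto itself and exchanges the two boundary rays. So $\tilde g_\xi(v)=g_\xi(i\xi/v)$ is holomorphic in $Q$ and bounded by one. Its boundary values on $(0,\infty)$ are given by the continuous function $e^{i\xi\kappa(v)/v}$. Being the Poisson integral of its boundary values, $\tilde g_\xi$ extends continuously to this ray.

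Boundary uniqueness gives $\tilde g_1=(\tilde g_{1/n})^n$ for every $n$, so $\tilde g_1$ has no zeros. We may write $\tilde g_1=e^{iR}$, where $R$ is holomorphic in $Q$, continuous on $Q\cup(0,\infty)$, and
\begin{equation}\label{eqn:Pick}
\operatorname{Im}R\ge0\ \text{ in }Q,\qquad R(v)=\kappa(v)/v\ \text{ for }v>0 .
\end{equation}
Uniqueness also gives $\tilde g_\xi=e^{i\xi R}$ for all $\xi>0$. We extend $\kappa$ to $Q$ by $\kappa(v)=vR(v)$. This function belongs to $N^+(Q)$, so $\kappa(iy)$ is defined for almost all $y>0$.

For each $\xi>0$ we now have $\E[e^{i\xi W}\mid G=x]=e^{x\kappa(i\xi/x)}$ for almost all $x$. Let $\rho_x$ be the conditional law of $xW$ given $G=x$. By Fubini's theorem, for all $x$ outside a null set,
\begin{equation}\label{eqn:rho}
\int e^{iyw}\rho_x(\dd w)=e^{x\kappa(iy)}\quad\text{for almost all }y>0 .
\end{equation}
Choose $x_0>0$ such that no $x_0/n$, $n\ge1$, lies in the null set. Then $\rho_{x_0}=\rho_{x_0/n}^{*n}$ for all $n$, so $\rho_{x_0}$ is infinitely divisible. Let $Z$ be the L\'evy process with $Z_{x_0}\sim\rho_{x_0}$, and write $\E e^{iyZ_t}=e^{t\chi(y)}$. Convolution roots of an infinitely divisible law are unique. Hence, for almost all $y>0$, we have $e^{x_0\kappa(iy)/n}=e^{x_0\chi(y)/n}$ for all $n$, and so $\kappa(iy)=\chi(y)$. By \eqref{eqn:rho}, $\rho_x$ is the law of $Z_x$ for almost all $x$.

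\smallskip
{\it Step 4: no positive jumps.} By \eqref{eqn:Pick}, $w\mapsto R(\sqrt w)$ has non-negative imaginary part on the upper half-plane, and is continuous and real on $(0,\infty)$. The measure in its Nevanlinna representation is therefore carried by $(-\infty,0]$, and the function is $O(w)$ as $w\to+\infty$. Thus $\kappa(v)=O(1+v^3)$ on the positive axis. On the imaginary axis we have $\chi(y)=O(1+y^2)$. By Smirnov's theorem, $\kappa(v)/(1+v)^3$ is bounded in $Q$. By Schwarz reflection, it extends to a bounded holomorphic function on $\operatorname{Re}v>0$.

The Paley--Wiener theorem now gives $u\in L^2(\R)$, vanishing on $(0,\infty)$, such that
\[
\frac{\kappa(v)}{(1+v)^4}=\int_{-\infty}^0e^{vx}u(x)\,\dd x .
\]
So $\chi$ is the Fourier transform of the distribution $(1-\frac{\dd}{\dd x})^4u$, which is supported in $(-\infty,0]$. By the L\'evy--Khintchine formula, this distribution coincides with the L\'evy measure of $Z$ away from the origin. Hence $Z$ has no positive jumps.

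The Laplace exponent of $Z$ belongs to $N^+(Q)$ and has the same boundary values as $\kappa$ on $i(0,\infty)$. So it equals $\kappa$, which proves (ii). Finally, $\E[e^W\mid G=x]=\E e^{Z_x/x}=e^{x\kappa(1/x)}$ for almost all $x$, which is (iii).
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:construction} shows that (ii) implies (i) and \eqref{eqn:exponent}. A Laplace transform on a non-empty open set determines the law, so \eqref{eqn:exponent} determines the law of $S^i$.

Assume (i) and put $\kappa_i(\theta)=\lambda\phi_i(\theta/\lambda)$. Fix $m$ and take $(X,V)$ from Lemma \ref{lem:bath}. For $\theta\in\Theta^m$ and $W=\theta\cdot X$, $\lambda$-independence gives $\kappa_W(v)=\sum_i\kappa_i(v\theta_i)$. By Proposition \ref{prop:rigidity}, $G=1/V$ is gamma distributed with shape $r$, and
\[
\E\big[e^{\theta\cdot X}\mid G=x\big]=\prod_{i=1}^me^{x\kappa_i(\theta_i/x)}\quad\text{for almost all }x .
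\]
We may choose one null set which works whenever each $\theta_i$ is zero or lies in a fixed countable dense subset of $\operatorname{int}\Theta$. By convexity and continuity it then works for all $\theta_i\in\operatorname{int}\Theta\cup\{0\}$.

Thus, for almost all $x$, the vectors $xX_1,\dots,xX_m$ are conditionally independent given $G=x$, with Laplace transforms $e^{x\kappa_i}$ on $\operatorname{int}\Theta$. Choosing $x_0$ as in Step 3, we see that these laws are infinitely divisible. So there is a L\'evy process $Z^i$ with $\E e^{\theta\cdot Z^i_t}=e^{t\kappa_i(\theta)}$ on $\operatorname{int}\Theta$, and its law does not depend on $m$.

By Proposition \ref{prop:rigidity}(ii), $\theta\cdot Z^i$ has no positive jumps for each $\theta\in\operatorname{int}\Theta$. Using a countable dense set of such $\theta$, we find that the L\'evy measure of $Z^i$ is carried by $\Theta^\circ$.

Take $G,Z^1,Z^2,\dots$ independent. We have shown that $(X_i)_{i\le m}$ has the law of $(Z^i_G/G)_{i\le m}$ for every $m$. Setting $T=\lambda G$ and $S^i_t=\lambda Z^i_{t/\lambda}$ gives (ii).
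\end{proof}

When the energies are bounded below, no moment condition is needed and the argument is shorter.

\begin{proposition}\label{prop:bounded}
Let $X_1,X_2,\dots$ be identically distributed, and suppose that $\theta\cdot X_1$ is bounded above for each $\theta\in\Theta$. Then the conclusions of Theorem \ref{thm:main} hold without Assumption \ref{ass:bath}.
\end{proposition}
\begin{proof}
We need only show that (i) implies (ii). Multiplying \eqref{eqn:layer} by $e^y$ and integrating gives $\Gamma(r)\E e^W=\int_0^\infty e^{k_W(c)}c^{r-1}\dd c$. Put $\kappa(\theta)=\lambda\phi(\theta/\lambda)$ and $G=T/\lambda$. By \eqref{eqn:k} and $\lambda$-independence,
\begin{equation}\label{eqn:Laplace}
\E\exp\Big(\sum_{i\le n}\theta_i\cdot X_i\Big)=\E\prod_{i\le n}e^{G\kappa(\theta_i/G)},\qquad\theta_i\in\Theta .
\end{equation}
Both sides are finite and the right side is symmetric, so the sequence is exchangeable. Let $\nu$ be its de Finetti measure.

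For each $\theta$, the positive variables $\int e^{\theta\cdot w}\nu(\dd w)$ and $e^{G\kappa(\theta/G)}$ are at most $\exp(\operatorname{ess\,sup}\theta\cdot X_1)$. By \eqref{eqn:Laplace}, these two families have the same mixed moments. Hence they have the same law when $\theta$ ranges over a countable dense subset of $\operatorname{int}\Theta$. It follows that, for almost all $x$, the function $e^{x\kappa}$ is the Laplace transform of a probability measure on $\operatorname{int}\Theta$.

As before, $\kappa$ is then the exponent of a L\'evy process $Z$. Since $\kappa(v\theta)\le v\operatorname{ess\,sup}\theta\cdot X_1$ for all $v>0$, the process $\theta\cdot Z$ has no positive jumps. Finally, \eqref{eqn:Laplace} identifies the law of $(X_i)$ with that of $(Z^i_G/G)$ for independent copies $Z^i$. We rescale as in the previous proof.
\end{proof}

\section{Probabilistic consequences}\label{sec:consequences}

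\subsection{Heavy tails and the $q$-Gaussian distribution}
The existence of the potential only requires moments of order $1/\lambda$. Additivity limits how many more there can be.

\begin{corollary}\label{cor:tails}
Let $X_1,X_2,\dots$ be $\lambda$-independent over $\Theta$ and satisfy Assumption \ref{ass:bath}.
\begin{enumerate}
\item[(i)] Every non-constant $X_i$ has $\E|X_i|^{2/\lambda}=\infty$.
\item[(ii)] If $\Theta=\R^d$, the sequence has the law \eqref{eqn:Student}. That is, it is jointly Student with $2/\lambda$ degrees of freedom.
\end{enumerate}
\end{corollary}
\begin{proof}
Use the representation in Theorem \ref{thm:main}. Suppose that $Y$ is a non-constant coordinate of $X_i$ with $\E|Y|^{2r}<\infty$. Its conditional variance given $T$ is $s^2/T$ for some $s\in(0,\infty)$. Jensen's inequality gives $\E|Y|^{2r}\ge s^{2r}\E T^{-r}=\infty$, a contradiction. For (ii), we have $\Theta^\circ=\{0\}$, so each $S^i$ is a Brownian motion with drift.
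\end{proof}

In particular, no infinite sequence of identically distributed, bounded, non-constant spins is $\lambda$-independent over $[0,\infty)$.

\subsection{Central limit theorem}
The following result applies to triangular arrays, so the rows need not extend to infinite sequences. Theorem \ref{thm:construction} supplies examples from every centered L\'evy process with finite positive variance and no positive jumps.

\begin{theorem}[Central limit theorem]\label{thm:CLT}
Let $0<q<1$. For each $n$, let $(X_{nj})_j$ be finitely many centered real variables with finite variance which are $\lambda$-independent over $[0,\infty)$. Suppose that $\sum_j\E X_{nj}^2\to1$ and that the Lindeberg condition \eqref{eqn:Lindeberg} holds. Then $\sum_jX_{nj}$ converges in law to $\sqrt q$ times a standard Student variable with $2/(1-q)$ degrees of freedom.
\end{theorem}
\begin{proof}
Let $W_n=\sum_jX_{nj}$. By $\lambda$-independence and Lemma \ref{lem:Taylor}, $\kappa_{W_n}(v)\to(r-1)v^2/2$. By Lemma \ref{lem:transform}(iii), the $(W_n)_+^r$ are uniformly integrable. Since $\E|W_n|=2\E(W_n)_+$, the sequence is tight. By Lemma \ref{lem:transform}(ii) and \eqref{eqn:kappa.phi}, every limit point has potential $q\theta^2/2$ on $[0,\infty)$. Example \ref{eg:Student} and Lemma \ref{lem:transform}(i) identify its law.
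\end{proof}

The limit has variance one. Its density is proportional to $\exp_{q'}(-\beta x^2)$ for some $\beta>0$, with
\[
q'=\frac{5-3q}{3-q}.
\]
As $q$ ranges over $(0,1)$, the index $q'$ ranges over $(1,5/3)$. So every heavy-tailed $q$-Gaussian distribution with finite variance arises in this way, up to location and scale.

\subsection{Large deviations and R\'enyi entropy}
Ruiz and Tsallis \cite{RT12} proposed, on numerical evidence, that large deviation probabilities of strongly correlated systems decay $q$-exponentially. For the sequences of Theorem \ref{thm:construction} there is a bound of this form, and it has the correct order in $n$.

\begin{corollary}
Let $X_i=S^i_T/T$ be as in Theorem \ref{thm:construction}, with $\Theta=[0,\infty)$ and a common potential $\phi$. Let $\bar X_n=\frac1n\sum_{i\le n}X_i$, and suppose that $\phi^*(x)=\sup_{\theta\ge0}(\theta x-\phi(\theta))$ lies in $(0,\infty)$. Then
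\begin{equation}\label{eqn:LD}
\PP(\bar X_n\ge x)\le\big(1+\lambda n\phi^*(x)\big)^{-1/\lambda}=\exp_{2-q}\big(-n\phi^*(x)\big).
\end{equation}
Moreover, $n^{1/\lambda}\PP(\bar X_n\ge x)$ has a finite limit, which is positive if $\PP(X_1\ge x)>0$.
\end{corollary}
\begin{proof}
The average $\bar X_n$ has the law of $S^1_{nT}/(nT)$. Therefore
\[
\PP(\bar X_n\ge x)=\frac{(r/n)^r}{\Gamma(r)}\int_0^\infty\PP(S^1_t\ge xt)\,t^{r-1}e^{-rt/n}\,\dd t .
\]
Chernoff's inequality $\PP(S^1_t\ge xt)\le e^{-t\phi^*(x)}$ gives \eqref{eqn:LD}. It also shows that the integral is bounded in $n$. Since the integral increases with $n$, the last statement follows.
\end{proof}

Suppose that $x=\phi'(\theta)$ for some $\theta>0$. By \eqref{eqn:Renyi}, the bound \eqref{eqn:LD} equals $e^{-\psi}$, where $\psi$ is the negative R\'enyi entropy of the $n$-variable family at $(\theta,\dots,\theta)$. Thus the dual potential of \cite{WZ22} takes the place of the relative entropy in Chernoff's bound.

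\section{Conclusion}\label{sec:conclusion}
For $0<q<1$, we determined the infinite sequences whose Tsallis potential is additive on a cone, under Assumption \ref{ass:bath} or for identically distributed energies which are bounded below. They are L\'evy averages over a common gamma time, and the deformation parameter $\lambda$ is the variance of that time. Table \ref{tab:summary} compares the result with the classical case.

\begin{table}[h!]
\centering
\begin{tabular}{|p{5.2cm}|p{6cm}|}\hline
{\bf Independence} ($\lambda=0$) & {\bf $\lambda$-independence} ($0<\lambda<1$)\\ \hline
additive cumulant generating function & additive Tsallis potential \eqref{eqn:def}\\ \hline
product measures & gamma mixtures \eqref{eqn:model}\\ \hline
any cumulant generating function & L\'evy exponents with jumps in $\Theta^\circ$\\ \hline
Gaussian limit & Student limit (Theorem \ref{thm:CLT})\\ \hline
Chernoff bound, relative entropy & bound \eqref{eqn:LD}, R\'enyi entropy\\ \hline
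\end{tabular}
\caption{Infinite sequences, under the hypotheses of Sections \ref{sec:converse} and \ref{sec:consequences}.}
\label{tab:summary}
\end{table}

Three questions are not settled here. First, we do not know whether the converse holds for identically distributed sequences which have infinite variance and fall outside Proposition \ref{prop:bounded}. Second, we have not classified finite $\lambda$-independent families, for $q<1$ or for $q>1$. Third, our proof uses additivity on the whole cone, and we do not know whether additivity near the origin is enough.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:Taylor}]
By scaling we may take $v=1$. We drop the index $n$ and write $b_j=\kappa_{X_j}(1)$. Let $g(u)=(1+u)_+^r-1-ru$. Then
\[
0\le g(u)\le C\big(u^2+u_+^r{\bf 1}_{\{u>1\}}\big),\qquad\lim_{u\to0}g(u)/u^2=r(r-1)/2 .
\]
Since $\E X_j=0$, the definition of $b_j$ reads
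\begin{equation}\label{eqn:b}\tag{A.1}
rb_j=\E g(X_j-b_j).
\end{equation}
In particular $b_j\ge0$. Minkowski's inequality gives $1\le(1-b_j)_++\|(X_j)_+\|_r$. By \eqref{eqn:Lindeberg} we have $\max_j\|(X_j)_+\|_r\to0$, and so $\max_jb_j\to0$. From \eqref{eqn:b},
\[
b_j\le C\big(\E X_j^2+b_j^2+\E[X_j^r;X_j>1]\big).
\]
Hence $\sum_jb_j$ is bounded and $\sum_jb_j^2\to0$.

Now sum \eqref{eqn:b} over $j$, and fix $\epsilon>0$. The events $\{|X_j|>\epsilon\}$ contribute $o(1)$, by \eqref{eqn:Lindeberg} and the bound on $g$. On their complements $|X_j-b_j|\le2\epsilon$ for large $n$. By \eqref{eqn:Lindeberg} and the Cauchy--Schwarz inequality,
\[
\sum_j\E\big[(X_j-b_j)^2;|X_j|\le\epsilon\big]\to\sigma^2 .
\]
Letting $n\to\infty$ and then $\epsilon\downarrow0$ gives $r\sum_jb_j\to r(r-1)\sigma^2/2$.
\end{proof}

\end{document}
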